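\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lp}[theorem]{LP}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathsf{OPT}}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\cl}{cl}

\title{Exact Individual Fairness under Overlapping Group Quotas in Bipartite Matching: How Much Spare Capacity Is Enough?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
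\maketitle

Items are to be assigned to platforms by lottery. Every item lies in at most $\Delta$ groups, every platform has an upper quota for each group, and every item has bounds on its probability of receiving one of its top $k$ choices. When groups overlap, the algorithms of Panda, Louis and Nimbhorkar all scale these probabilities down. We ask how much spare capacity makes this loss unnecessary. We prove that a fractional assignment using at most a $1/\Delta$ fraction of each quota is exactly the vector of marginals of a lottery over matchings that obey all quotas. The weighted transversal theorem of Aharoni, Berger and Ziv gives this with $2\Delta$ in place of $\Delta$. It follows that every solution of the natural linear program can be implemented exactly if platforms serve their items in $\Delta$ shifts, each obeying the quotas. When $\Delta-1$ is a prime power, fewer shifts do not always suffice. Under stronger conditions we also handle lower quotas.

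These results come from a general rounding theorem. Let $Q$ be a nonnegative positive semidefinite matrix that is at least $1$ on the edges of a graph. Then every point $z$ of a matroid polytope with $Qz\le\one$ is a convex combination of sets independent in both the graph and the matroid. The proof is topological. It establishes existence and does not give a polynomial-time algorithm.

\section{Introduction}

Rules for forming panels, classes and project teams often limit how many members may share an institution, a region or a speciality. A person has several such attributes, so the groups they define overlap. The quotas can be as small as one. Since people also care where they are placed, it is natural to use a lottery that gives everyone a stated chance of a good placement, and whose every outcome obeys the quotas.

Panda, Louis and Nimbhorkar \cite{PLN} formalized this as a bipartite matching problem between \emph{items} and \emph{platforms}, with ex-post \emph{group fairness} (Definition~\ref{def:gf}) and ex-ante \emph{individual fairness} (Definition~\ref{def:if}). For disjoint groups they decompose a solution of a linear program (LP) exactly into group-fair matchings. For overlapping groups they decompose a scaled-down solution. An item promised a place with certainty may then be left out most of the time.

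A planner who cannot break such promises may prefer to pay in capacity. One way is to leave \emph{headroom}, by planning to use only a fraction of each quota. Another is to run each platform in several \emph{shifts}, with the quotas applying to each shift separately. In both cases the constraint that an item receives at most one platform has no slack. Hence the usual packing arguments, which scale all constraints together, do not apply.

\textit{This paper asks how much headroom, or how many shifts, guarantee a lottery that is exactly individually fair and exactly group-fair.}

\subsection{An overview of our results and techniques}

Suppose that each item lies in at most $\Delta$ groups and that there are only upper quotas. We show that headroom $\Delta$ suffices for all values of the quotas, and that $\Delta$ shifts suffice whenever the LP is feasible. When $\Delta-1$ is a prime power, the number of shifts is optimal and the headroom is within an additive $1$ of optimal.

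Known topological Hall theorems give one matching under this amount of headroom, but they say nothing about marginals. We construct all outcomes of the lottery at once. For a large prime $N$, consider the $N$-tuples of conflict-free sets in which every option is used at most its intended number of times. These tuples form a simplicial complex, on which $\Z_N$ acts by rotation. The main step shows that this complex has no reduced homology modulo $N$ below its top dimension. It uses a filtration defined by a convex quadratic program. A Borsuk--Ulam argument then produces a tuple that uses every option in full and never assigns an item twice in one outcome. A uniformly random entry of this tuple has nearly the right marginals, and a limit makes them exact.

\section{Related Work}

The model is from \cite{PLN}, whose main algorithm loses a factor $O(\Delta\log(n/\epsilon))$ and an additive $\epsilon$ in individual fairness, where $n$ is the number of items. Exact lotteries exist for laminar groups \cite{BCKM}. Related fairness requirements have been studied for rankings \cite{GMDL} and with convex costs \cite{PSLN}.

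General results on packing give more for overlapping groups. Group-fair matchings are bipartite hypergraph $b$-matchings of rank $\Delta+1$. Therefore the algorithm of Parekh and Pritchard \cite{PP}, combined with \cite{CV}, already reduces the loss to a factor $\Delta$. One can instead keep the marginals and exceed the quotas. The excess is at most $\Delta-1$ by \cite{KLS}, and $O(\sqrt\Delta)$ by the recent proof of the Beck--Fiala conjecture \cite{GFL} with the rounding of \cite{LSV}. These results and the local lemma methods of \cite{HS} need less headroom than ours when all quotas are large. An additive margin, however, leaves no room under a quota of one.

The closest work concerns independent transversals. Following Aharoni and Haxell \cite{AH}, Aharoni, Berger and Meshulam \cite{ABM} proved a Hall-type theorem based on vector representations of graphs. Given a fractional assignment of all items with headroom $\Delta$, it yields one group-fair matching of all items. Aharoni, Berger and Ziv \cite{ABZ} control marginals. In a graph of maximum degree $d$ with parts of size $2d$, they obtain a random independent transversal that is uniform on each part. After replicating vertices in the graph of Section~\ref{sec:seats}, this gives exact lotteries with headroom $2\Delta$, or with $2\Delta$ shifts. There is a matroid version \cite{AB} and an algorithmic version with $2+\epsilon$ in place of $2$ \cite{GHH}. Parts of size $(1+o(1))d$ give a transversal if every vertex has $o(d)$ neighbours in each part \cite{LS}. We obtain exact marginals at the threshold of \cite{ABM}, with no such local assumption.

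Our proof uses the homology bound of \cite{ABM} and Dold's theorem \cite{Dold}. Our complex generalizes multiple chessboard complexes \cite{JVZ} and the colouring complexes of \cite{Eng}. Joins with bounded multiplicities also appear in \cite{ABGK}. Equivariant topology was used to split graphs fairly into independent sets in \cite{BCFPS}, and the device of keeping classes smaller than the prime comes from \cite{BMZ}. The partition in Lemma~\ref{lem:qp} is of a kind familiar from LP-type problems \cite{BG}. Our use of it is modelled on polytope decompositions by the critical points of a squared distance \cite{AG}.

\section{Preliminaries}

\textbf{The problem:} We are given a bipartite graph $G=(A\cup P,E)$ between items and platforms, and groups $A_1,\dots,A_\chi$ covering $A$. No item lies in more than $\Delta$ groups. Let $E_a$ be the set of edges at item $a$, and let $E_{p,h}$ be the set of edges between platform $p$ and $A_h$. Let $R_{a,k}$ consist of the $k$ neighbours that $a$ likes best. A \emph{matching} contains at most one edge at each item; a platform may receive many items. For a vector $x\ge0$, write $x(S)=\sum_{e\in S}x_e$, and let $|x|$ be the sum of all its entries.

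\begin{definition}[\bf Group fairness \cite{PLN}]\label{def:gf}
Given positive integers $u_{p,h}$, a matching $M$ is \emph{group-fair} if $|M\cap E_{p,h}|\le u_{p,h}$ for all $p,h$. Given also nonnegative integers $l_{p,h}$, it is \emph{strong group-fair} if $l_{p,h}\le|M\cap E_{p,h}|\le u_{p,h}$ for all $p,h$.
\end{definition}

A zero upper quota amounts to deleting edges. Platform capacities can be modelled by one further group that contains all items.

\begin{definition}[\bf Probabilistic individual fairness \cite{PLN}]\label{def:if}
Given $L_{a,k},U_{a,k}\in[0,1]$, a distribution $\cD$ on matchings is \emph{individually fair} if, for all $a$ and $k$,
\[L_{a,k}\le\Pr_{M\sim\cD}[M\text{ matches }a\text{ into }R_{a,k}]\le U_{a,k}.\]
\end{definition}

\begin{definition}[\bf Shifts]
A matching \emph{fits in $t$ shifts} if it can be partitioned into $t$ group-fair matchings, some of which may be empty.
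\end{definition}

A \emph{fractional assignment} is a vector $x\in\R^E_{\ge0}$ with $x(E_a)\le1$ for all $a$. A distribution \emph{implements} $x$ if $\Pr[e\in M]=x_e$ for every edge $e$. For $\kappa=1$ the following is the LP of \cite{PLN}.

\begin{lp}[\bf Headroom $\kappa\ge1$]\label{lp}
Maximize $|x|$ over fractional assignments $x$ such that
\[L_{a,k}\le\sum_{p\in R_{a,k}}x_{ap}\le U_{a,k}\quad\forall a,k,\qquad\qquad x(E_{p,h})\le\frac{u_{p,h}}{\kappa}\quad\forall p,h.\]
We call this program $\mathrm{LP}(\kappa)$.
\end{lp}

A distribution that implements a feasible $x$ is individually fair and has expected size $|x|$. Let $\OPT$ be the largest expected size of an individually fair distribution over group-fair matchings, if there is one. The marginals of such a distribution are feasible for $\mathrm{LP}(1)$, so the optimum of $\mathrm{LP}(1)$ is at least $\OPT$.

\textbf{Objective:} We seek the least $\kappa$ for which all solutions of $\mathrm{LP}(\kappa)$ can be implemented by group-fair matchings. We also seek the least number of shifts with which all solutions of $\mathrm{LP}(1)$ can be implemented.

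\subsection{Results}

\subsubsection{Lower bounds}

The standard projective plane example \cite{Fur} limits what is possible.

\begin{theorem}\label{thm:lower}
Let $\Delta=2$, or let $\Delta-1$ be a prime power. There are instances of each of the following kinds, with one platform and unit quotas.
\begin{enumerate}
\item For any given $1\le\kappa<\Delta-1+1/\Delta$, the program $\mathrm{LP}(\kappa)$ is feasible, but no distribution over group-fair matchings is individually fair.
\item The program $\mathrm{LP}(1)$ is feasible, but no distribution over matchings that fit in $\Delta-1$ shifts is individually fair.
\end{enumerate}
\end{theorem}

For other $\Delta$, using the largest prime below $\Delta$ gives the lower bound $(1-o(1))\Delta$ for both quantities.

\subsubsection{Existence results}

\begin{theorem}[Informal version of Theorem~\ref{thm:head}]\label{thm:head-inf}
If $\mathrm{LP}(\Delta)$ is feasible, then there is an individually fair distribution over group-fair matchings whose expected size is the optimum of $\mathrm{LP}(\Delta)$.
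\end{theorem}

\begin{theorem}[Informal version of Theorem~\ref{thm:shift}]\label{thm:shift-inf}
If $\mathrm{LP}(1)$ is feasible, then there is an individually fair distribution over matchings that fit in $\Delta$ shifts. Its expected size is the optimum of $\mathrm{LP}(1)$, and hence at least $\OPT$.
\end{theorem}

Table~\ref{tab} compares these guarantees with earlier ones. Fitting in $\Delta$ shifts is much stronger than exceeding each quota by a factor $\Delta$. In the example of Section~\ref{sec:lower}, a matching with the latter property needs $\Delta^2-\Delta+1$ shifts.

\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|}
\hline
Source & Individual fairness & Group fairness\\
\hline
\cite{PLN} & factor $O(\Delta\log(n/\epsilon))$, additive $\epsilon$ & exact\\
\cite{PP,CV} & factor $\Delta$ & exact\\
\cite{KLS} & exact & additive violation $\Delta-1$\\
\cite{GFL,LSV} & exact & additive violation $O(\sqrt\Delta)$\\
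\cite{ABZ} & exact & exact with headroom $2\Delta$, or $2\Delta$ shifts\\
Theorems~\ref{thm:head-inf}, \ref{thm:shift-inf} & exact & exact with headroom $\Delta$, or $\Delta$ shifts\\
\hline
\end{tabular}
\caption{Guarantees for arbitrary upper quotas. Rows two to five specialize general results to this model. The first three rows come with polynomial-time algorithms; ours does not.}
\label{tab}
\end{table}

\subsection{Extension to Other Fairness Notions}

Since all edge marginals are preserved, the results apply to any ex-ante requirement that depends only on those marginals. Lower quotas for overlapping groups were left open in \cite{PLN}. We can include them in oversubscribed lotteries, where no item is certain to be matched.

\begin{theorem}\label{thm:strong}
Let $x$ be a fractional assignment with $x(E_{p,h})\ge l_{p,h}$ for all $p,h$. Suppose that, whenever $x_{ap}>0$,
\[\sum_{h:\,a\in A_h}\frac{l_{p,h}}{x(E_{p,h})}\le1\qquad\text{and}\qquad x(E_a)+\sum_{h:\,a\in A_h}\frac{x(E_{p,h})}{u_{p,h}}\le1.\]
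Then some distribution over strong group-fair matchings implements $x$.
\end{theorem}

For example, it suffices that $x(E_a)\le1/2$ and $\Delta\, l_{p,h}\le x(E_{p,h})\le u_{p,h}/(2\Delta)$ throughout. The method also applies to arbitrary pairwise conflicts.

\begin{corollary}\label{cor:lap}
Let $\Gamma$ be a graph with largest Laplacian eigenvalue $\mu$. Partition its vertices into nonempty parts, each of size at least $\mu$. Then there is a random independent set that contains exactly one vertex of each part, distributed uniformly on that part.
\end{corollary}

If $\Gamma$ has maximum degree $d$ and least adjacency eigenvalue $\lambda$, then $\mu\le d-\lambda\le2d$. Thus the corollary contains the bound $2d$ of \cite{ABZ}. For line graphs of simple graphs, where $\lambda\ge-2$, it gives $d+2$. Both extensions are proved in Appendix~\ref{app:ext}.

\section{Exact Lotteries with Headroom $\Delta$}

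Define the \emph{congestion} of an edge $(a,p)$ under $x$ by
\[c_x(a,p)=\sum_{h:\,a\in A_h}\frac{x(E_{p,h})}{u_{p,h}}.\]
Every solution of $\mathrm{LP}(\Delta)$ has congestion at most $1$ on all edges. This condition also lets different groups have different amounts of headroom.

\begin{theorem}[Formal version of Theorem~\ref{thm:head-inf}]\label{thm:head}
Let $x$ be a fractional assignment with $c_x(a,p)\le1$ whenever $x_{ap}>0$. Fix any partition of $A$ into blocks, and put $x_B=\sum_{a\in B}x(E_a)$ for each block $B$. Then $x$ is implemented by a distribution over at most $|E|+1$ group-fair matchings. Each of them matches $\lfloor x_B\rfloor$ or $\lceil x_B\rceil$ items of every block $B$.
\end{theorem}

With a single block, every outcome has size $\lfloor|x|\rfloor$ or $\lceil|x|\rceil$.

\subsection{Model Formulation}

We will express the quotas by a graph and the item constraints by a matroid. To keep the two apart, we call independent sets of a graph \emph{stable}.

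\begin{definition}[\bf Conflict matrix]
A \emph{conflict matrix} of a finite simple graph $\Gamma$ on $V$ is a symmetric positive semidefinite matrix $Q\in\R^{V\times V}$ with nonnegative entries, such that $Q_{vw}\ge1$ for every edge $vw$.
\end{definition}

These are the Gram matrices of the vector representations in \cite{ABM}. For a matroid $\cM$ on $V$ with rank function $r$, the \emph{matroid polytope} consists of all $z\ge0$ with $z(Y)\le r(Y)$ for every $Y\subseteq V$. It is the convex hull of the indicator vectors of independent sets.

\begin{theorem}[\bf Rounding theorem]\label{thm:round}
Let $Q$ be a conflict matrix of $\Gamma$, and let $\cM$ be a matroid on $V$. If $z$ lies in the matroid polytope and $Qz\le\one$, then $z$ is a convex combination of indicator vectors of sets that are stable in $\Gamma$ and independent in $\cM$.
\end{theorem}

\subsection{The Complex of Partial Lotteries}

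All simplicial complexes contain the empty face. We grade chains by the \emph{number of vertices}. Thus $C_j(K)$ is spanned by the faces of $K$ with $j$ vertices, and $H_j(K)$ is the usual reduced homology in dimension $j-1$. With this convention, the chain complex of a join is the tensor product of the chain complexes, and degrees add.

For $W\subseteq V$, let $I(W)$ be the complex of stable subsets of $W$. Let $K$ be the join of $N$ copies of $I(V)$. A face of $K$ is a tuple $\sigma=(\sigma_1,\dots,\sigma_N)$ of stable sets, and it has $|\sigma|=\sum_i|\sigma_i|$ vertices. Given a \emph{budget} $b\in\Z^V_{\ge0}$, put
\[y_v(\sigma)=|\{i:v\in\sigma_i\}|,\qquad\ov(\sigma)=\{v\in V:y_v(\sigma)>b_v\}.\]
So $\ov(\sigma)$ is the set of overused elements. The \emph{complex of partial lotteries} is
\[X(N,b)=\{\sigma\in K:\ov(\sigma)=\emptyset\}.\]
The group $\Z_N$ acts on it by rotating the entries. We want a face that exhausts the budget and whose entries are all independent in $\cM$. A uniformly random entry of such a face has marginals $b/N$.

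\subsection{Proof of Theorem~\ref{thm:round}}

We begin with two known results. The first is Theorem~1.3 of \cite{ABM}, in the dual form used in its proof and in our grading.

\begin{lemma}[\cite{ABM}]\label{lem:abm}
Let $Q$ be a conflict matrix of a graph on $V$, and let $f\in\R^V_{\ge0}$ satisfy $Qf\le\one$. Then $H_j(I(V);\R)=0$ for all $j<|f|$.
\end{lemma}

The second is a homological form of Dold's theorem \cite{Dold}. Appendix~\ref{app:dold} includes the standard proof.

\begin{lemma}\label{lem:dold}
Let $N$ be prime and let $t\ge1$ be an integer. Let $\Z_N$ act on a finite simplicial complex $X$ with $H_j(X;\F_N)=0$ for all $j<t$, and let it act freely on a finite poset $\cR$. If there is an equivariant order-preserving map from the nonempty faces of $X$ to $\cR$, then $\cR$ contains a chain of $t$ elements.
\end{lemma}

The two lemmas use different fields. Real homology of $X(N,b)$ would not be enough, because this complex changes with $N$ and might have $N$-torsion. We therefore reduce everything to the finitely many complexes $I(W)$. Call a prime $N$ \emph{good} for $\Gamma$ if every boundary matrix of every $I(W)$ has the same rank over $\F_N$ as over $\R$. All but finitely many primes are good.

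\begin{observation}\label{obs:good}
Let $N$ be good, let $Q$ be a conflict matrix of $\Gamma$, and let $W\subseteq V$. If $f\in\R^V_{\ge0}$ has $(Qf)_v\le1$ for all $v\in W$, then $H_j(I(W);\F_N)=0$ for all $j<f(W)$.
\end{observation}

\begin{proof}
For $W=\emptyset$ there is nothing to prove. Otherwise, since $Q$ is nonnegative, the restrictions of $Q$ and $f$ to $W$ satisfy the hypotheses of Lemma~\ref{lem:abm}. The Betti numbers over the two fields agree.
\end{proof}

We also use the following standard fact. It follows by induction from the long exact sequence of a subcomplex.

\begin{observation}\label{obs:filter}
Give each element of a homogeneous basis of a finite-dimensional chain complex a real \emph{level}. Suppose that no term of the differential increases the level. Delete the terms that decrease it. If the resulting complex has $H_j=0$, then so does the original.
\end{observation}

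Our levels come from a quadratic program. Let $Q$ be positive definite, and put
\[\varphi(f)=\tfrac12f^{\top}Qf-\one^{\top}f.\]
For $O\subseteq V$, let $f^O$ be the unique minimizer of $\varphi$ among nonnegative vectors that vanish on $O$.

\begin{lemma}\label{lem:qp}
\leavevmode
\begin{enumerate}
\item If $O\subseteq O'$, then $\varphi(f^O)\le\varphi(f^{O'})$, with equality only if $f^O=f^{O'}$.
\item Let $f$ be one of these minimizers. Put $S=\{v:f_v>0\}$ and $D=\{v:(Qf)_v<1\}$. Then $(Qf)_v=1$ on $S$. Moreover, $f^O=f$ if and only if $D\subseteq O\subseteq V\setminus S$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vector $f^{O'}$ is feasible in the problem defining $f^O$, whose minimizer is unique. This proves the first part. By the optimality conditions, a vector $f\ge0$ equals $f^O$ exactly when it vanishes on $O$, has $(Qf)_v=1$ on its support, and has $(Qf)_v\ge1$ for all $v\notin O$. This proves the second part.
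\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:conn}
Let $Q$ be a positive definite conflict matrix of $\Gamma$, and let $N$ be a good prime. If $Q(b+\one)\le N\one$, then $H_j(X(N,b);\F_N)=0$ for all $j<|b|$.
\end{lemma}

\begin{proof}
We work over $\F_N$ and write $X=X(N,b)$. For $Y\subseteq V$, let $\Lambda[Y]$ be the exterior algebra on generators $e_v$, $v\in Y$. Give its basis element $e_O$, for $O\subseteq Y$, the degree $-|O|$. Take left multiplication by $\sum_{v\in Y}e_v$ as the differential. This complex has zero homology if $Y\ne\emptyset$, and it is $\F_N$ in degree $0$ if $Y=\emptyset$.

\medskip\noindent\emph{Step 1: inclusion--exclusion over the budget constraints.}
The differential of $C(K)\otimes\Lambda[V]$ either deletes a vertex from $\sigma$ or adds an element to $O$. Both operations preserve the property $O\not\subseteq\ov(\sigma)$. Hence the elements $\sigma\otimes e_O$ with this property span a subcomplex. Let $T$ be the quotient. It has a basis of pairs
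\[(\sigma,O)\quad\text{with }\sigma\in K\text{ and }O\subseteq\ov(\sigma),\qquad\text{of degree }|\sigma|-|O|.\]
The pairs $(\sigma,\emptyset)$ with $\sigma\in X$ span a subcomplex of $T$ isomorphic to $C(X)$. Apply Observation~\ref{obs:filter} to $T/C(X)$ with level $|\sigma|$. What remains is a direct sum, over $\sigma\notin X$, of shifted copies of $\Lambda[\ov(\sigma)]$. Each has zero homology. Therefore $H_j(X)\cong H_j(T)$ for every $j$.

\medskip\noindent\emph{Step 2: fix the minimizer.}
Apply Observation~\ref{obs:filter} to $T$ with level $-\varphi(f^O)$. By Lemma~\ref{lem:qp}(1), no term increases the level, and the terms that preserve it preserve $f^O$. What remains is a direct sum of complexes $T^f$, one for each minimizer $f$. Fix $f$, and let $S$ and $D$ be as in Lemma~\ref{lem:qp}(2). The basis of $T^f$ consists of the pairs with
\[D\subseteq O\subseteq\ov(\sigma)\setminus S.\]
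It suffices to show that $H_j(T^f)=0$ for $j<|b|$.

\medskip\noindent\emph{Step 3: fix the part outside $S$.}
Write $\rho_i=\sigma_i\setminus S$ and $\tau_i=\sigma_i\cap S$. The condition on $O$ becomes $D\subseteq O\subseteq\ov(\rho)$, which does not involve $\tau$. Apply Observation~\ref{obs:filter} to $T^f$ with level $|\rho|$. What remains is a direct sum of complexes $T^{f,\rho}$, one for each $\rho$ with $D\subseteq\ov(\rho)$.

Let $W_i$ be the set of vertices of $S$ with no neighbour in $\rho_i$. In $T^{f,\rho}$, each $\tau_i$ ranges freely over $I(W_i)$. The differential deletes a vertex from some $\tau_i$, or adds an element of $\ov(\rho)$ to $O$. Orient faces by listing $\rho,\tau_1,\dots,\tau_N$ in this order, and replace $e_O$ by $e_{O\setminus D}\wedge e_D$. Then, up to an overall sign of the differential, $T^{f,\rho}$ is
\[C(I(W_1))\otimes\dots\otimes C(I(W_N))\otimes\Lambda[\ov(\rho)\setminus D],\]
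with all degrees raised by $|\rho|-|D|$.

Suppose that $H_j(T^{f,\rho})\ne0$. By the K\"unneth formula, $\ov(\rho)=D$. Since $(Qf)_v=1$ on $S\supseteq W_i$, Observation~\ref{obs:good} also gives
\begin{equation}\label{eq:deg}
j\ge|\rho|-|D|+\sum_{i=1}^Nf(W_i).
\end{equation}

\medskip\noindent\emph{Step 4: bound the degree.}
Put $q=Qf$ and $y_v=y_v(\rho)$. The neighbours of a vertex $v$ have total $f$-weight at most $q_v$. Hence $f(W_i)\ge|f|-\sum_{v\in\rho_i}q_v$. The hypothesis gives
\[N|f|\ge f^{\top}Q(b+\one)=\sum_vq_v(b_v+1).\]
Substituting both inequalities and $|\rho|=\sum_vy_v$ into \eqref{eq:deg}, we get
\begin{align*}
j&\ge\sum_v\bigl(y_v+q_v(b_v+1-y_v)\bigr)-|D|\\
&=|b|+|V|-|D|+\sum_v(q_v-1)(b_v+1-y_v).
\end{align*}
Recall that $\ov(\rho)=D$. If $v\in D$, then $q_v<1$ and $y_v\ge b_v+1$. If $v\notin D$, then $q_v\ge1$ and $y_v\le b_v$. So every term of the last sum is nonnegative, and $j\ge|b|$.
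\end{proof}

We now bring in the matroid.

\begin{lemma}\label{lem:matroid}
Let $N$ be prime, and suppose that $H_j(X(N,b);\F_N)=0$ for all $j<|b|$. Suppose also that $b$ vanishes on the loops of $\cM$, and that $b(F)<N\,r(F)$ for every flat $F$ of positive rank. Then there are stable sets $\sigma_1,\dots,\sigma_N$, all independent in $\cM$, such that each $v$ lies in exactly $b_v$ of them.
\end{lemma}

\begin{proof}
We may assume that $b\ne0$. Map each nonempty face $\sigma$ of $X(N,b)$ to the tuple of flats $(\cl\sigma_1,\dots,\cl\sigma_N)$, where $\cl$ denotes closure in $\cM$. Let $\cR$ be the image, ordered by entrywise inclusion. The map preserves order and commutes with rotation. No face uses a loop, so every tuple in $\cR$ has total rank $\sum_ir(\sigma_i)\ge1$.

Rotation acts freely on $\cR$. Otherwise, since $N$ is prime, some nonempty face $\sigma$ has all its closures equal to one flat $F$ of positive rank. Then $N\,r(F)\le|\sigma|\le b(F)$, contrary to the hypothesis.

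By Lemma~\ref{lem:dold}, $\cR$ has a chain of $|b|$ elements. Total rank strictly increases along a chain. A face $\sigma$ that maps to the top of this chain therefore satisfies
\[|b|\le\sum_ir(\sigma_i)\le\sum_i|\sigma_i|=\sum_vy_v(\sigma)\le|b|.\]
Equality holds throughout. Hence every $\sigma_i$ is independent in $\cM$, and $y(\sigma)=b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Let $\mathcal P$ be the convex hull in the statement. Fix $0<\epsilon<1$. The matrix $Q'=Q+\epsilon\,\mathrm{Id}$ is a positive definite conflict matrix. Since $z\le\one$, we have $Q'z\le(1+\epsilon)\one$. Let $N$ be a good prime so large that $Q'\one\le\epsilon^2N\one$, and put $b_v=\lfloor(1-\epsilon)Nz_v\rfloor$. Then
\[Q'(b+\one)\le(1-\epsilon^2)N\one+Q'\one\le N\one,\]
so Lemma~\ref{lem:conn} applies. Also, $b(Y)\le(1-\epsilon)N\,r(Y)$ for every $Y\subseteq V$, so Lemma~\ref{lem:matroid} applies. Thus $b/N\in\mathcal P$. The polytope $\mathcal P$ is closed. Letting $N\to\infty$ through good primes gives $(1-\epsilon)z\in\mathcal P$, and letting $\epsilon\to0$ gives $z\in\mathcal P$.
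\end{proof}

\subsection{Proof of Theorem~\ref{thm:head}}\label{sec:seats}

\begin{proof}
Give each pair $(p,h)$ its own set of $u_{p,h}$ \emph{seats}. An \emph{option} consists of an edge $(a,p)$ with $x_{ap}>0$, together with one seat of $(p,h)$ for every group $A_h$ containing $a$. Define $z$ by dividing $x_{ap}$ equally among the options of $(a,p)$. The options that use a given seat of $(p,h)$ then have total weight $x(E_{p,h})/u_{p,h}$. For each block $B$, add a dummy element that uses no seats and has weight $\lceil x_B\rceil-x_B$.

Let $V$ be the set of options and dummies. Join two distinct elements in $\Gamma$ if they share a seat. Let $Q_{vw}$ be the number of seats used by both $v$ and $w$. This is a Gram matrix of $0/1$ vectors, so it is a conflict matrix of $\Gamma$. For an option $v$ of $(a,p)$ we have $(Qz)_v=c_x(a,p)\le1$. For a dummy we have $(Qz)_v=0$.

Call a set independent in $\cM$ if it has at most one option of each item, and at most $\lceil x_B\rceil$ elements among the options and the dummy of each block $B$. This is a laminar matroid. Its polytope is described by these inequalities together with $0\le z\le\one$, so it contains $z$.

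Theorem~\ref{thm:round} gives a random stable set with marginals $z$ that is independent in $\cM$. The edges of its options form a matching $M$. No seat is used twice, so $M$ is group-fair. At most one option of an edge $e$ is chosen, so $\Pr[e\in M]=x_e$.

The number of chosen elements belonging to a block $B$ is at most $\lceil x_B\rceil$, and its mean is $\lceil x_B\rceil$. It therefore always equals $\lceil x_B\rceil$. At most one of these elements is the dummy, which never occurs when $x_B$ is an integer. So $M$ matches $\lfloor x_B\rfloor$ or $\lceil x_B\rceil$ items of $B$. Finally, Carath\'eodory's theorem in $\R^E$ reduces the support to at most $|E|+1$ of these matchings.
\end{proof}

\section{Exact Lotteries with $\Delta$ Shifts}

\begin{theorem}[Formal version of Theorem~\ref{thm:shift-inf}]\label{thm:shift}
Every feasible solution $x$ of $\mathrm{LP}(1)$ is implemented by a distribution over at most $|E|+1$ matchings. Each of them fits in $\Delta$ shifts and has size $\lfloor|x|\rfloor$ or $\lceil|x|\rceil$.
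\end{theorem}

\begin{proof}
Replace each platform $p$ by copies $p_1,\dots,p_\Delta$ with the same neighbours and quotas. Set $x'_{ap_i}=x_{ap}/\Delta$. Then $x'$ is a fractional assignment that uses at most a $1/\Delta$ fraction of each quota, so its congestion is at most $1$. Apply Theorem~\ref{thm:head} to $x'$ with one block, and merge the copies again. The edges at the $i$th copies form the $i$th shift. An item is matched to at most one copy, so the edge $(a,p)$ occurs with probability $\sum_ix'_{ap_i}=x_{ap}$. Carath\'eodory's theorem again bounds the support.
\end{proof}

Keeping one uniformly random shift implements $x/\Delta$ by group-fair matchings. So the theorem strengthens the existence statement that follows from \cite{PP}. When the groups form two partitions of $A$, two shifts can also be obtained from \cite{KLS} and a balanced edge colouring of a bipartite multigraph.

\section{Lower Bounds}\label{sec:lower}

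\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take a projective plane of order $\Delta-1$, or a triangle if $\Delta=2$. The items are its $\Delta^2-\Delta+1$ lines. Each point defines the group of the $\Delta$ lines through it, so each item lies in $\Delta$ groups. There is one platform, adjacent to all items, and all quotas equal $1$. Any two lines meet. Hence a matching that fits in $t$ shifts has at most $t$ items.

Set $L_{a,1}=1/(\kappa\Delta)$ and $U_{a,1}=1$. The constant vector $1/(\kappa\Delta)$ is feasible for $\mathrm{LP}(\kappa)$. Every individually fair distribution has expected size at least
\[\frac{\Delta^2-\Delta+1}{\kappa\Delta}=\frac{\Delta-1+1/\Delta}{\kappa}.\]
This exceeds $1$ when $\kappa<\Delta-1+1/\Delta$, and it exceeds $\Delta-1$ when $\kappa=1$.
\end{proof}

If the guarantee on blocks in Theorem~\ref{thm:head} is required, then headroom $\Delta$ is exactly optimal for every prime power $\Delta$. Take the $\Delta^2$ points of an affine plane of order $\Delta$ as the items of one platform. Use the lines of $\Delta$ parallel classes as groups with unit quotas, and the lines of the remaining class as blocks. For $1\le\kappa<\Delta$, the constant vector $x=1/(\kappa\Delta)$ has headroom $\kappa$, and $\lceil x_B\rceil=1$ for every block. Any two points share a line, so only one item can be matched. However, $|x|=\Delta/\kappa>1$.

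\section{Conclusion}

With upper quotas on overlapping groups, headroom $\Delta$ removes the conflict between individual and group fairness. So do $\Delta$ shifts when the LP is feasible, and this number is optimal when $\Delta-1$ is a prime power. The lotteries have at most $|E|+1$ outcomes, but we do not know how to find them in polynomial time. Two further questions remain. Without blocks, is headroom $\Delta-1+1/\Delta$ enough? And can the term $x(E_a)$ be removed from Theorem~\ref{thm:strong}?

\appendix

\section{Proof of Lemma~\ref{lem:dold}}\label{app:dold}

\begin{proof}
Let $C$ and $C'$ be the chain complexes, over $\F_N$, of the barycentric subdivision of $X$ and of the order complex of $\cR$. The given map induces an equivariant chain map $\pi:C\to C'$ that fixes the empty face. Let $\omega$ generate $\Z_N$. Put $s_j=1-\omega$ for odd $j$, and $s_j=1+\omega+\dots+\omega^{N-1}$ for even $j$. Then $s_js_{j-1}=0$. For $j\ge1$, the group acts freely on chains of $j$ elements of $\cR$. So $C'_j$ is a free module over the group ring, and $\ker s_j=s_{j-1}C'_j$ in $C'_j$.

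Let $c_1\in C_1$ be a vertex. For $1\le j<t$, choose $c_{j+1}\in C_{j+1}$ with $\partial c_{j+1}=s_jc_j$. This is possible because $H_j(X;\F_N)=0$ and $s_jc_j$ is a cycle. Indeed, $s_1c_1$ is a difference of two vertices, and $\partial s_jc_j=s_js_{j-1}c_{j-1}=0$ for $j\ge2$.

Suppose that $\cR$ has no chain of $t$ elements, so that $C'_t=0$. We show by downward induction that
\[\pi c_j\in s_{j-1}C'_j+\partial C'_{j+1}\qquad(1\le j\le t).\]
This is clear for $j=t$. If $\pi c_{j+1}=s_j\alpha+\partial\beta$, then applying $\partial$ gives $s_j(\pi c_j-\partial\alpha)=0$. Hence $\pi c_j-\partial\alpha\in s_{j-1}C'_j$, as required.

For $j=1$ we obtain $\pi c_1=s_0\alpha+\partial\beta$. The group acts trivially in degree $0$, so $\partial\pi c_1=N\,\partial\alpha=0$. But $\pi c_1$ is a vertex, and its boundary is the empty face with coefficient $1$. This is a contradiction.
\end{proof}

\section{Extension to Other Notions of Fairness}\label{app:ext}

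\subsection{Strong group fairness}

Here the matroid enforces the lower quotas, and the item constraints move into the graph.

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Take the options and weights of Section~\ref{sec:seats}, without dummies. Give each item one private seat, used by all its options. Now split each option of $(a,p)$ into tagged copies that use the same seats. For every group $A_h$ containing $a$, one copy has tag $(p,h)$ and receives the fraction $l_{p,h}/x(E_{p,h})$ of the weight. An untagged copy receives the rest, which is nonnegative by the first displayed hypothesis.

Let $z$ be the new weights, and define $\Gamma$ and $Q$ by shared seats as before. Every copy $v$ of an option of $(a,p)$ has $(Qz)_v=x(E_a)+c_x(a,p)\le1$. The copies with tag $(p,h)$ have total weight exactly $l_{p,h}$. This also holds when $x(E_{p,h})=0$, since then $l_{p,h}=0$.

Let $\cM$ allow at most $l_{p,h}$ copies with tag $(p,h)$, and any set of untagged copies. Its polytope contains $z$, so Theorem~\ref{thm:round} applies. The seats ensure that the resulting random set gives a group-fair matching, with marginals $x$. The number of chosen copies with tag $(p,h)$ is at most $l_{p,h}$ and has mean $l_{p,h}$, so it always equals $l_{p,h}$. These copies belong to distinct items of $A_h$, all matched to $p$.
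\end{proof}

\subsection{Arbitrary pairwise conflicts}

\begin{proof}[Proof of Corollary~\ref{cor:lap}]
The claim is clear if $\Gamma$ has no edges, so assume that $\mu>0$. Let $\mathcal L$ be the Laplacian, and put $Q=\mu\,\mathrm{Id}-\mathcal L$. This matrix is positive semidefinite, and it agrees with the adjacency matrix off the diagonal. It is therefore a conflict matrix, and $Q\one=\mu\one$.

Let $z_v$ be the reciprocal of the size of the part containing $v$. Then $z\le\one/\mu$, so $Qz\le\one$. Apply Theorem~\ref{thm:round} with the matroid that allows at most one vertex from each part. Each part has total weight $1$, so every set in the resulting distribution meets it exactly once.
\end{proof}

\end{document}
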